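# Voronoï tessellations, quantization and the optimal rate of Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best deterministic method for integrating Lipschitz functions from $n$ values has error $Q_n$, the mean quantization error of the measure. We estimate the least root mean square error $R_n$ of a random method, adaptive and nonlinear methods included. For log-concave measures on a Hilbert space, we bound $R_n$ from both sides in terms of the sequence $(Q_n)$, with absolute constants. We deduce that $R_n\asymp Q_n/(d\sqrt n)$ for isotropic log-concave measures on $\mathbb R^d$ when $n\ge e^d$, and for every compactly supported density when $n$ is large. On the cube we determine the optimal error up to absolute constants for all $n\ge2$, all $d$ and all Hölder exponents $\alpha\le1$. For the Wiener measure and the uniform norm we prove $R_n\asymp n^{-1/2}(\log n)^{-3/2}$, closing a logarithmic gap left by Creutzig, Dereich, Müller-Gronbach and Ritter. Throughout, the cost of a method is its number of function evaluations.

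## 1 Introduction, definitions and notation

An integral in many variables, or over a space of paths, must usually be estimated from finitely many values of the integrand. There are two ways of choosing the points.

The first is to draw them at random. Plain Monte Carlo has an error of order $n^{-1/2}$. Bakhvalov [1] showed that for $\alpha$-Hölder functions on $[0,1]^d$ the best random method has an error of order $n^{-1/2-\alpha/d}$. His constants depend on $d$, so the result says little in high dimension, where $n^{-\alpha/d}$ is close to $1$.

The second is to optimize their position. Pagès [11] proposed to use an optimal quantizer as the set of nodes, and the masses of its Voronoï cells as weights. For $\alpha\le1$ no deterministic method does better. He ended by comparing this formula with Monte Carlo, and warned that asymptotic exponents are a poor guide for realistic $n$ and $d$.

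The two ideas can be combined. Using the quantizer as a control variate, or its cells as strata, gives an error of at most $n^{-1/2}$ times the quadratic quantization error, with $O(n)$ evaluations [12], [4], [5]. Creutzig, Dereich, Müller-Gronbach and Ritter [5] proved a lower bound in terms of differences of consecutive quantization errors. On $\mathbb R^d$ these bounds are about a factor $d$ apart. For the Wiener measure they place the optimal error below $n^{-1/2}(\log n)^{-1/2}$ and, at least along a subsequence, above $n^{-1/2}(\log n)^{-3/2}$. To our knowledge this gap has remained open.

We show that in both cases the smaller order is the true one. We also settle the range $n\le e^d$ on the cube, which needs a different lower bound.

We use the following objects.

- A separable metric space $(\mathcal X,\rho)$ and a Borel probability $\mu$ on it with a finite first moment. On $\mathbb R^d$ the distance is Euclidean.

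- For $0<\alpha\le1$, the class $\mathcal H^\alpha$ of real functions with $|f(u)-f(v)|\le\rho(u,v)^\alpha$.

- The quantization errors
$$Q_n(\alpha)=\inf_{x\in\mathcal X^n}\int\min_i\rho(u,x_i)^\alpha\,\mu(du),\qquad Q_n=Q_n(1).$$
The number $Q_n(\alpha)$ is the least worst-case error on $\mathcal H^\alpha$ of a deterministic method. The Voronoï formula gives the upper bound, and the functions $\pm\min_i\rho(\cdot,x_i)^\alpha$ give the lower bound.

- *Random methods.* Such a method $\mathcal A$ evaluates $f$ at $n$ points. Each point, and the output, is a measurable function of a random seed and of the values already seen. We put
$$R_n(\alpha)=\inf_{\mathcal A}\sup_{f\in\mathcal H^\alpha}\Big(\mathbb E\Big|\mathcal A(f)-\int f\,d\mu\Big|^2\Big)^{1/2},\qquad R_n=R_n(1).$$
A *random formula* is a method $\sum_i\pi_if(x_i)$ whose random nodes and weights do not depend on $f$.

If $\mu$ is carried by a closed convex subset of a Hilbert space, we may take for $\mathcal X$ either that set or the whole space: compose with the projection onto the set.

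Log-concavity is meant in the sense of Borell [2]. It covers uniform measures on convex bodies and all Gaussian measures. It is preserved by affine maps, by convolution and by conditioning on a convex set. Borell's lemma gives
$$(\mathbb E|X|^4)^{1/4}\le C\,\mathbb E|X|\tag{1}$$
for every log-concave vector $X$.

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. The question is then how large $R_n$ is, with no constant depending on the dimension.

## 2 Random integration: the main result

**Theorem 1.** *(a) For every $\mu$ and all integers $M>4n$,*
$$R_n\ \ge\ \frac1{16\sqrt n}\cdot\frac{Q_{4n}-Q_M}{\log(M/4n)}.$$

*(b) Let $\mu$ be log-concave on a separable Hilbert space, let $0<\alpha\le1$, and let $n\ge6N$. Then*
$$R_n(\alpha)\ \le\ \frac C{\sqrt n}\left(\frac{Q_N}{\log(n/N)}\right)^{\alpha}.$$
*The bound in (b) holds within the class of unbiased random formulas.*

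Suppose that, around $n$, multiplying the number of points by $e^D$ reduces the quantization error by a fixed factor. For $\alpha=1$ both bounds are then of order $Q_n/(D\sqrt n)$. In this situation $\sqrt n\,R_n$ is comparable to the *slope* of $Q_n$ as a function of $\log n$.

Part (a) refines the argument of [5] by a grouping step. The main point is the logarithm in (b), which is gained inside each Voronoï cell.

### 2.1 The lower bound

The first lemma is a form of Bakhvalov's argument [1].

**Lemma 2.** *Let $\psi_j\in\mathcal H^\alpha$ be finitely many nonnegative functions such that the sets $\{\psi_j>0\}$ are disjoint. Let $S>0$. If $\sum_j\int\psi_j\,d\mu\ge S$ and each $\int\psi_j\,d\mu\le S/(4n)$, then $R_n(\alpha)\ge S/(8\sqrt n)$.*

*Proof.* Put $a=S/(4n)$. Adding the functions one at a time, form $2n$ disjoint groups whose sums $\Psi_i$ have integrals in $[a,2a)$. Let $f=\frac12\sum_i\epsilon_i\Psi_i$, with independent fair signs. At most two of the $\psi_j$ contribute to $f(u)-f(v)$, so $f\in\mathcal H^\alpha$.

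Each evaluation involves at most one sign, which we reveal to the method. Given the seed and the revealed signs, at least $n$ signs remain independent and fair. The conditional variance of $\int f\,d\mu$ is therefore at least $na^2/4$. ∎

*Proof of Theorem 1(a).* Let $m\ge4n$ and $0<\delta<Q_{m-1}-Q_m$. Choose an $m$-tuple $x$ with quantization error at most $Q_{m-1}-\delta$. As in [5], set
$$\psi_i=\tfrac12\Big(\min_{j\ne i}\rho(\cdot,x_j)-\rho(\cdot,x_i)\Big)_+ .$$
These functions are 1-Lipschitz and are positive on disjoint sets. Deleting $x_i$ increases the quantization error by $2\int\psi_i\,d\mu$, so $\int\psi_i\,d\mu\ge\delta/2$.

Scale each $\psi_i$ down so that equality holds, and apply Lemma 2 with $S=m\delta/2$. This gives
$$Q_{m-1}-Q_m\le16\sqrt n\,R_n/m.$$
Now sum over $4n<m\le M$. ∎

### 2.2 Control variates

Let $\nu$ be a probability with a finite second moment. We say that a subspace $V\subset L^2(\nu)$ has *accuracy* $\tau$ if $\operatorname{dist}_{L^2(\nu)}(f,V)\le\tau$ for every $f\in\mathcal H^1$. Let $\sigma(\nu)$ be the supremum of the standard deviations of the functions in $\mathcal H^1$, so that the constants have accuracy $\sigma(\nu)$. We need two observations.

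**(A)** If $V$ has accuracy $\tau$ for the law of $Y$, then $\{\mathbb E[v(Y)\mid X]:v\in V\}$ has accuracy $\tau+\|\rho(X,Y)\|_2$ for the law of $X$. This is Jensen's inequality.

**(B)** If $V$ has accuracy $\tau>0$, then $\operatorname{dist}(f,V)\le2\tau^\alpha$ for $f\in\mathcal H^\alpha$. Indeed, the function $u\mapsto\inf_v\{f(v)+\tau^{\alpha-1}\rho(u,v)\}$ is $\tau^{\alpha-1}$-Lipschitz and lies between $f-\tau^\alpha$ and $f$.

The next construction is standard; compare [14], [9].

**Lemma 3.** *Suppose that a space of dimension at most $m$ has accuracy $\tau$ for $\nu$. Then there is an unbiased random formula with at most $3m^2$ nodes whose root mean square error on $\mathcal H^\alpha$ is at most*
$$\frac4m\Big(\tau^\alpha+\frac{\sigma(\nu)^\alpha}{\sqrt m}\Big).$$

*Proof.* Add the constants to the space, and take an orthonormal basis $\phi_1=1,\phi_2,\dots,\phi_p$, where $p\le m+1$. Put $w=p^{-1}\sum_j\phi_j^2$ and $k=m^2$. Draw independently $x_0,\dots,x_k$ from $\nu$ and $y_1,\dots,y_k$ from $w\nu$. With $g=f-f(x_0)$, set
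$$\hat c_j=\frac1k\sum_{i=1}^k\frac{g(y_i)\phi_j(y_i)}{w(y_i)},\qquad \hat g=\sum_j\hat c_j\phi_j .$$
Given $x_0$, each $\hat c_j$ has mean $\langle g,\phi_j\rangle$, and their variances add up to at most $p\|g\|_2^2/k$. Since $\mathbb E\|g\|_2^2=2\operatorname{Var}_\nu f$, observation (B) gives
$$\mathbb E\|g-\hat g\|_2^2\le4\tau^{2\alpha}+16\,\sigma(\nu)^{2\alpha}/m .$$
The formula $f(x_0)+\hat c_1+k^{-1}\sum_{i=1}^k(g-\hat g)(x_i)$ is unbiased. Its variance is at most $k^{-1}\mathbb E\|g-\hat g\|_2^2$. ∎

### 2.3 Inside a Voronoï cell

**Lemma 4.** *Let $\nu$ be log-concave on a separable Hilbert space, let $a$ be any point, and put $r=\int|u-a|\,\nu(du)$. For every $m\ge1$ there is a space of dimension at most $m$ with accuracy $Cr/\log(m+1)$.*

*Proof.* The case $r=0$ is trivial, and for $m=1$ the constants suffice by (1). So assume $a=0$, $r=1$ and $m\ge2$.

Let $X$ have law $\nu$. Project $X$ on a finite-dimensional subspace, and add a small independent Gaussian vector of that subspace. We obtain $Y$ with $\mathbb E|X-Y|^4\le m^{-4}$. By (A) it suffices to treat the law of $Y$. We may therefore assume that $\nu=e^{-U}du$ on $\mathbb R^d$, with $U$ smooth and convex and $\int|u|^4d\nu\le C$.

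*Step 1: a ball.* Let $\nu_R$ be $\nu$ conditioned on the ball $|u|\le R$. On this ball, consider $-\Delta+\nabla U\cdot\nabla$ with the Neumann condition. Denote its eigenvalues by $0=\lambda_0<\lambda_1\le\cdots$, its eigenfunctions, orthonormal in $L^2(\nu_R)$, by $\phi_i$, and its semigroup by $P_t$.

Since $U$ and the ball are convex, Wang's dimension-free Harnack inequality [13, Ch. 3] applies. It states that for bounded $g$ and all $u,v$ in the ball,
$$(P_tg(u))^2\le P_t(g^2)(v)\,e^{|u-v|^2/(2t)}.$$
Integrate in $v$, and take $g=\sum_{i\le k}\phi_i(u)\phi_i$. This yields
$$\sum_{i=0}^k\phi_i(u)^2\le\exp(2t\lambda_k+2R^2/t).$$
Integrating in $u$ and optimizing in $t$, we get $\log(k+1)\le4R\sqrt{\lambda_k}$.

Let $V_R$ be the span of $\phi_0,\dots,\phi_{k-1}$, extended by zero. Every Lipschitz function $g$ vanishing outside the ball then satisfies
$$\operatorname{dist}_{L^2(\nu)}(g,V_R)\le\frac{4R}{\log(k+1)}\,\|\nabla g\|_{L^2(\nu)}.\tag{2}$$

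*Step 2: the whole space.* Take $k=\lfloor\sqrt{m-1}\rfloor$. Let $V$ be the sum of the constants and of the spaces $V_{2^{j+1}}$ for $0\le j<k$. Its dimension is at most $m$.

Let $f\in\mathcal H^1$ with $f(0)=0$. Put $\chi_{-1}=0$ and, for $j\ge0$,
$$\chi_j(u)=\min\{1,(2-2^{-j}|u|)_+\},\qquad g_j=(\chi_j-\chi_{j-1})f .$$
Then $|\nabla g_j|\le5$. The function $g_j$ vanishes for $|u|\ge2^{j+1}$ and, if $j\ge1$, for $|u|\le2^{j-1}$. The fourth moment bound gives $\|\nabla g_j\|_2\le C4^{-j}$. By (2),
$$\operatorname{dist}(g_j,V)\le C2^{-j}/\log(k+1)\qquad(j<k).$$
The remainder $(1-\chi_{k-1})f$ has norm at most $C2^{-k}$, again by the fourth moment bound. Summing these estimates proves the lemma. ∎

*Proof of Theorem 1(b).* Let $q>Q_N$, and take an $N$-tuple $x$ with quantization error at most $q$. Assign ties to the smallest index, so that the Voronoï cells form a partition into convex sets. Discard the cells of mass zero.

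Let $p_i$ be the mass of the $i$-th cell, $\nu_i$ the conditional law, and $r_i=\int|u-x_i|\,\nu_i(du)$. Each $\nu_i$ is log-concave, $\sigma(\nu_i)\le Cr_i$ by (1), and $\sum_ip_ir_i^\alpha\le q^\alpha$ by concavity.

Put $m=\lfloor\sqrt{n/(6N)}\rfloor$. Lemmas 3 and 4 give an unbiased formula for $\nu_i$ with at most $3m^2$ nodes and error at most $Cm^{-1}(r_i/\log(m+1))^\alpha$. Average
$$t_i=1+\lfloor Np_ir_i^\alpha/q^\alpha\rfloor$$
independent copies of it. Do this independently in each cell, and add the results with weights $p_i$.

Since $\sum_it_i\le2N$, at most $n$ nodes are used. The variance is at most
$$\frac C{m^2\log^{2\alpha}(m+1)}\sum_i\frac{p_i^2r_i^{2\alpha}}{t_i}\le\frac{Cq^{2\alpha}}{Nm^2\log^{2\alpha}(m+1)} .$$
Finally, $Nm^2\ge n/24$ and $(m+1)^5\ge n/N$. Let $q$ decrease to $Q_N$. ∎

## 3 Application to $\mathbb R^d$ and to the cube $[0,1]^d$

A measure is *isotropic* if it is centered and its covariance is the identity.

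**Theorem 5.** *(a) Let $\mu$ be isotropic and log-concave on $\mathbb R^d$, and let $0<\alpha\le1$. Then $Q_n(\alpha)\asymp d^{\alpha/2}n^{-\alpha/d}$ for all $n$, and*
$$R_n(\alpha)\asymp d^{-\alpha/2}\,n^{-1/2-\alpha/d}\qquad\text{for } n\ge e^d .$$

*(b) Let $\mu$ have any compactly supported density on $\mathbb R^d$. Then*
$$c\le\liminf_{n\to\infty}\frac{d\sqrt n\,R_n}{Q_n}\le\limsup_{n\to\infty}\frac{d\sqrt n\,R_n}{Q_n}\le C .$$

The estimate of $Q_n(\alpha)$ is routine and is included for comparison. On the cube we can also cover $n\le e^d$. Define
$$\kappa(n,d)=\begin{cases}1+\dfrac{\log n}{\log(ed/\log n)}&\text{if } 2\le n\le e^d,\\[2mm] d\,n^{2/d}&\text{if } n>e^d.\end{cases}$$

**Theorem 6.** *Let $\mu$ be the Lebesgue measure on $[0,1]^d$. For all $d\ge1$, $n\ge2$ and $0<\alpha\le1$,*
$$R_n(\alpha)\asymp n^{-1/2}\,\kappa(n,d)^{-\alpha/2}.$$

For $\alpha=1$, the upper bound in Theorem 6 is close to what Krieg's method [9] gives with eigenvalue counts such as those of [10]. The new part is the lower bound for $n\le e^d$.

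### 3.1 Large values of $n$

**Lemma 7.** *If $\mu$ has a density bounded by $K^d$, then for all $n$*
$$Q_n(\alpha)\ge c\Big(\frac{\sqrt d}{Kn^{1/d}}\Big)^\alpha,\qquad R_n(\alpha)\ge\frac c{\sqrt n}\Big(\frac1{K\sqrt d\,n^{1/d}}\Big)^\alpha .$$

*Proof.* Choose $r$ so that a ball of radius $r$ has volume $1/(16nK^d)$. Then $r\ge c\sqrt d/(Kn^{1/d})$. Any $n$ such balls carry a mass of at most $1/16$, which gives the first bound.

For the second bound we use the random partition of [3]. Put $s=r/(4d)$, and take a bounded set $\Omega$ with $\mu(\Omega)\ge3/4$. Draw $y_1,y_2,\dots$ independently and uniformly from a ball containing the $2r$-neighbourhood of $\Omega$. Set
$$\Gamma_j=B(y_j,r)\setminus\bigcup_{i<j}B(y_i,r).$$
For $u\in\Omega$, the first $y_j$ that falls within $r+s$ of $u$ falls within $r-s$ with probability $\big(\frac{r-s}{r+s}\big)^d\ge\frac12$. In that case $B(u,s)\subset\Gamma_j$.

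Hence, for some realization and some finite $J$, the points $u$ such that $B(u,s)$ lies in one of $\Gamma_1,\dots,\Gamma_J$ have mass at least $1/4$. Apply Lemma 2 to $\psi_j=\min\{s,\operatorname{dist}(\cdot,\Gamma_j^c)\}^\alpha$, with $S=s^\alpha/4$. ∎

*Proof of Theorem 5(a).* By the slicing theorem of Klartag and Lehec [8], an isotropic log-concave density is bounded by $C^d$. So Lemma 7 gives both lower bounds.

For $j\ge0$, put $r_j=2^j\sqrt d$ and $N_j=2^{-j/2}N/8$. By the volume bound for nets, the ball $B(0,r_j)$ lies within distance $3r_jN_j^{-1/d}$ of a set made of the origin and at most $N_j$ other points. If $N_j<3^d$, the origin alone suffices. Altogether this uses at most $N$ points. Since $\mu(|u|>r_{j-1})\le4^{1-j}$,
$$Q_N\le\sum_{j\ge0}4^{1-j}\cdot3r_jN_j^{-1/d}\le C\sqrt d\,N^{-1/d}.$$
By concavity, $Q_N(\alpha)\le(Q_N)^\alpha$.

Now let $n\ge e^d$. If $n\ge6$, apply Theorem 1(b) with $N=\max\{1,\lfloor n/(6e^d)\rfloor\}$. Then $\log(n/N)\ge d$ and $N^{-1/d}\le Cn^{-1/d}$, which gives the upper bound. If $n<6$, then $d=1$ and one random evaluation suffices. ∎

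The uniform measure on a cube is isotropic up to translation and scaling. So we have also proved Theorem 6 for $n>e^d$, and [8] is not needed in that case.

*Proof of Theorem 5(b).* Let $p$ be the density. Zador's theorem [7, Thm. 6.2] states that $n^{1/d}Q_n\to Z_d\|p\|_{d/(d+1)}$, where $Z_d$ depends only on $d$. Part (a), applied to the cube, shows that $Z_d\asymp\sqrt d$. Theorem 1(a) with $M=2^d\cdot4n$ gives the lower bound.

For the upper bound, fix a cube $\Omega$ containing the support. Approximate $p$ in $L^1$ by $q=\sum_ja_j1_{\Omega_j}$, where $a_j>0$ and the $\Omega_j\subset\Omega$ are finitely many disjoint cubes. Put $b_j=a_j^{d/(d+1)}\operatorname{vol}(\Omega_j)$ and $b=\sum_jb_j$.

On the cubes $\Omega_j$ use independent unbiased formulas from part (a), with $n_j=\lfloor nb_j/(2b)\rfloor$ nodes. For large $n$, the resulting estimate of $\int fq$ has variance at most
$$\frac Cd\sum_jb_j^{2+2/d}n_j^{-1-2/d}\le\frac Cd\,\|q\|_{d/(d+1)}^2\,n^{-1-2/d}.$$

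To estimate $\int f\,(p-q)$, subtract from $f$ a piecewise constant interpolant on a regular grid of $\Omega$ with at most $n/4$ nodes. Integrate the difference by Monte Carlo, using $\lfloor n/4\rfloor$ points with density proportional to $|p-q|$. The error is at most $\|p-q\|_1\,n^{-1/2-1/d}$ times a constant depending only on $\Omega$. Let $n\to\infty$, and then $q\to p$. ∎

### 3.2 Small values of $n$

The next proposition is proved with random quadratic forms in place of disjoint bumps. It reduces integration to the estimation of a trace from matrix–vector products, a problem whose lower bounds go back to [15].

**Proposition 8.** *Let $\mu$ be the Lebesgue measure on $[0,1]^d$. Let $k,m$ be positive integers with $km\le d$ and $m^k\ge4\cdot10^4\,n$. Then $R_n(\alpha)\ge c\,n^{-1/2}k^{-\alpha/2}$.*

*Proof.* Split the first $km$ coordinates into $k$ blocks of size $m$. Let $\Xi$ be the set of sums of $k$ coordinate vectors, one from each block. Put $N=|\Xi|=m^k$ and
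$$F(u)=N^{-1/2}\big(e^{2\pi i\,\xi\cdot u}\big)_{\xi\in\Xi}\in\mathbb C^N .$$
Then $|F|=1$ and $\int FF^*d\mu=I/N$. For a Hermitian matrix $B$, define
$$G_B=F^*BF,\qquad f_B=\Big(1-\frac{|\nabla G_B|}{18\sqrt k}\Big)_+\sin G_B .$$
The function $G_B$ is a real trigonometric polynomial. Its frequencies $\zeta=2\pi(\xi-\eta)$, with $\xi,\eta\in\Xi$, satisfy $|\zeta|\le9\sqrt k$ and $|\zeta|_1\le4\pi k$.

Let $A$ be a standard Gaussian vector in the space of Hermitian matrices with the Hilbert–Schmidt norm. Then $G_A$ is a stationary Gaussian field with covariance $\mathbb E\cos(\zeta\cdot(u-u'))$, where $\xi,\eta$ are independent and uniform in $\Xi$. We take
$$B=A+\epsilon\theta I,\qquad\theta=\frac1{4\sqrt n},$$
with an independent fair sign $\epsilon$. Thus $G_B=G_A+\epsilon\theta$.

*Step 1: regularity.* Let $v\in\mathbb R^{km}$ be a unit vector. Then $\zeta\cdot v$ is a sum of $k$ independent symmetric terms, each bounded by $4\pi$, with total variance at most $8\pi^2/m$. Hence
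$$\operatorname{Var}\partial_v^2G_A(u)=\mathbb E(\zeta\cdot v)^4\le C/m .$$
By Bernstein's inequality along lines, a trigonometric polynomial $g$ with these frequencies satisfies
$$|g(u)-g(u')|\le4\pi k\,|u-u'|_\infty\|g\|_\infty.$$
So $\|g\|_\infty$ is at most twice the maximum of $|g|$ on a fixed grid of at most $(14k)^{km}$ points. Likewise, the operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net of the sphere, and such a net needs at most $9^{km}$ points.

The usual bound for the maximum of Gaussian variables now gives
$$\mathbb E\sup_u\|\nabla^2G_A(u)\|_{\rm op}\le C\sqrt{k\log(2k)}\le Ck .$$
By Markov's inequality, with probability at least $15/16$ the Hessian is bounded by $Ck$ everywhere. Since $|\nabla G_B|\le18\sqrt k$ wherever the first factor of $f_B$ is nonzero, $f_B$ is then $C\sqrt k$-Lipschitz. Also $|f_B|\le1$. On this event, therefore, $f_B/L\in\mathcal H^\alpha$ with $L=Ck^{\alpha/2}$.

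*Step 2: the integral detects $\epsilon$.* For Hermitian $H$,
$$\|G_H\|_2^2\le\int|HF|^2d\mu=\|H\|_{\rm HS}^2/N,\qquad\|\nabla G_H\|_2\le9\sqrt k\,\|G_H\|_2 .$$
Thus $B\mapsto\int f_B\,d\mu$ is $\frac32N^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, its variance given $\epsilon$ is at most $9/(4N)$.

At each point, $G_A$ is standard normal and independent of $\nabla G_A$, and $\mathbb E|\nabla G_A|\le9\sqrt k$. So the mean of $\epsilon\int f_B\,d\mu$ given $\epsilon$ is at least $\frac12e^{-1/2}\sin\theta\ge\theta/4$. Chebyshev's inequality gives
$$\mathbb P\Big(\epsilon\int f_B\,d\mu<\theta/8\Big)\le\frac{2304\,n}N\le\frac1{16}.$$

*Step 3: $n$ values do not detect $\epsilon$.* Run any method on $f_B/L$, with its seed fixed. Since $\partial_jG_B=2\operatorname{Re}\,(\partial_jF)^*BF$, the value $f_B(u)$ is determined by $u$ and the vector $BF(u)$.

We may therefore give the method the vectors $Bv_1,\dots,Bv_n$. Here the $v_i$ are obtained by orthonormalizing the vectors $F(u_i)$ at its successive nodes $u_i$. If $F(u_i)$ lies in the span of the earlier $v_j$, we take for $v_i$ any unit vector orthogonal to them.

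Condition on $\epsilon$ and on $Bv_1,\dots,Bv_{i-1}$. The compression of $B$ to the orthogonal complement of $v_1,\dots,v_{i-1}$ is then $\epsilon\theta I$ plus a standard Gaussian Hermitian matrix. This follows by induction from the unitary invariance of $A$ and the independence of its entries on and above the diagonal. Consequently, the components of $Bv_i$ along $v_1,\dots,v_{i-1}$ are already known, and $v_i^*Bv_i$ has law $\mathcal N(\epsilon\theta,1)$. The remaining component is independent of $v_i^*Bv_i$, with a law that does not depend on $\epsilon$.

The relative entropy between the laws of the observations for $\epsilon=1$ and $\epsilon=-1$ is therefore $2n\theta^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So the sign of the output differs from $\epsilon$ with probability at least $3/8$.

Combining the three steps, with probability at least $1/4$ the function $f_B/L$ lies in $\mathcal H^\alpha$ and the method errs on it by at least $\theta/(8L)$. Hence $R_n(\alpha)\ge\theta/(16L)$. ∎

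*Proof of Theorem 6 for $2\le n\le e^d$.* Write $\kappa=\kappa(n,d)$, $t_0=\kappa-1$ and $h(t)=t\log(ed/t)$. The function $h$ increases on $(0,d]$. Direct calculation gives, for $t\le d$ and $0<\varepsilon\le1$,
$$\log n\le h(t_0)\le2\log n,\qquad h(\varepsilon t)\le\varepsilon\big(1+\log(1/\varepsilon)\big)h(t).\tag{3}$$

*Upper bound.* Let $k=\lfloor t_0/50\rfloor$. Let $V$ be spanned by the functions $\prod_j\cos(\pi\xi_ju_j)$ with $\xi\in\mathbb Z_{\ge0}^d$ and $|\xi|^2\le k$. Expansion in cosines shows that $V$ has accuracy $1/(\pi\sqrt{k+1})\le C\kappa^{-1/2}$, and that $\sigma(\mu)\le1/\pi$.

If $k=0$, then $\dim V=1$. Otherwise (3) gives
$$\dim V\le\binom{d+k}k\le e^{2h(k)}\le n^{2/5}.$$
For $n$ above an absolute constant, apply Lemma 3 with $m=\lfloor\sqrt{n/3}\rfloor$. Its second term is harmless because $\kappa\le1+\log n$. For the remaining $n$, one random evaluation suffices by (B).

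*Lower bound.* Let $k=\lceil C_1\kappa\rceil$, with $C_1$ a large absolute constant. If $k>d/4$, then $\kappa\ge cd$, and Lemma 7 gives the result.

Otherwise put $m=\lfloor d/k\rfloor\ge4$. Then $m^2\ge ed/k$, so $\log(m^k)\ge h(k)/2$. Now $h(k)\ge C_1$, and (3) gives $h(k)\ge C_1(1+\log C_1)^{-1}\log n$. For $C_1$ large enough we have $m^k\ge4\cdot10^4\,n$, and Proposition 8 applies. ∎

## 4 How to reach the optimal rate on Wiener space

In a Hilbert space, Theorem 1 already gives the answer. Suppose that $\mu$ is log-concave and that $Q_n$ has order $(\log n)^{-\beta}$ with $\beta>0$. Take $N=\lfloor\sqrt n\rfloor$, and take for $M$ a large fixed power of $n$. We find that $R_n$ has order $n^{-1/2}(\log n)^{-1-\beta}$, with constants depending on $\mu$.

For the uniform norm the class of Lipschitz functionals is larger; it contains the maximum of the path, for example. Lemma 4 no longer applies, but for Brownian motion the rate is unchanged.

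**Theorem 9.** *Let $\mu$ be the Wiener measure on $C[0,1]$ with the uniform norm, or on $L^p[0,1]$ with $1\le p<\infty$. Then for all $n\ge2$,*
$$R_n\asymp n^{-1/2}(\log n)^{-3/2}.$$

Lemma 4 will be replaced by an inequality for functions whose gradient is bounded in $\ell^1$.

Let $\gamma$ be the standard Gaussian law on $\mathbb R$ and $\varphi$ its density. For $r\ge1$, cut the line at the points of $2^{-r}\mathbb Z\cap[-2^r,2^r]$; for $r=0$, make no cut. These partitions are nested, and the $r$-th has at most $4^{r+1}$ intervals. Let $\Pi_r$ be the corresponding conditional expectation in $L^2(\gamma)$.

Let $Z$ have law $\gamma$, and let $Z'$ be drawn afresh from $\gamma$ conditioned on the interval containing $Z$. If $h$ is locally Lipschitz on each interval, then
$$\mathbb E|h(Z)-h(Z')|\le c_r\,\mathbb E|h'(Z)|,\qquad c_r=3\cdot2^{-r}.\tag{4}$$
Indeed, the left side is at most
$$\sum_I\int_I|h'(t)|\,\frac{2\gamma(I\cap(-\infty,t))\,\gamma(I\cap(t,\infty))}{\gamma(I)}\,dt .$$
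For $t>0$ the fraction is at most $2\varphi(t)\min\{|I|,1/t,\sqrt{\pi/2}\}\le c_r\varphi(t)$. The case $t<0$ is symmetric.

For functions of finitely many independent standard Gaussian variables, let $D_{j,r}$ denote the operator $\mathrm{Id}-\Pi_r$ acting on the $j$-th variable.

**Lemma 10.** *Let $g$ be Lipschitz, and let $J$ be a set of variables such that $\sum_{j\in J}|\partial_jg|\le a$ almost everywhere. Then*
$$\Big\|\sum_{j\in J}D_{j,r}\,g\Big\|_2\le2c_ra .$$

*Proof.* Write $D_j=D_{j,r}$. These are commuting orthogonal projections, so
$$\Big\|\sum_jD_jg\Big\|_2^2=\sum_{j,k}\|D_kD_jg\|_2^2 ,$$
where all sums run over $J$.

For real $s,t$ we have $(s-t)^2\le2\big|\,s|s|-t|t|\,\big|$. Also, $\|D_kw\|_2^2$ is half the mean square change in $w$ when the $k$-th variable is redrawn in its interval. Applying (4) to $w|w|$ in that variable gives
$$\|D_kw\|_2^2\le2c_r\,\mathbb E\big(|w|\,|\partial_kw|\big).$$

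Take $w=D_jg$. Inside the intervals, $\partial_jw=\partial_jg$, and $\partial_kw=D_j\partial_kg$ for $k\ne j$. Hence $\sum_k|\partial_kw|\le2a$. Using (4) once more,
$$\sum_k\|D_kD_jg\|_2^2\le4c_ra\,\mathbb E|D_jg|\le4c_r^2a\,\mathbb E|\partial_jg| .$$
Sum over $j$. ∎

*Proof of Theorem 9.* The error $R_n$ can only increase as the norm passes from $L^1$ to $L^p$ and then to the uniform norm. It is nonincreasing in $n$, and $R_1\le\sigma(\mu)\le2$. So it suffices to prove, for large $n$, the lower bound in $L^1$ and the upper bound in $C[0,1]$.

In $L^1$, the sequence $Q_n\sqrt{\log n}$ has a finite positive limit [6]. Theorem 1(a) with $M=n^2$ gives the lower bound.

For the upper bound we use the Lévy–Ciesielski expansion
$$W=\sum_{\ell\ge0}\sum_{j\in J_\ell}Z_je_j,$$
in which the $Z_j$ are independent standard Gaussian variables. It satisfies
$$|J_\ell|\le2^\ell,\qquad\Big\|\sum_{j\in J_\ell}z_je_j\Big\|_\infty\le2^{-\ell/2}\max_j|z_j|,$$
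and it converges in mean square for the uniform norm.

Fix an integer $b\ge1$. We construct a space of dimension at most $\exp(C2^b)$ with accuracy $C2^{-3b/2}$. By (A), we may truncate the expansion at a high level, as long as our bounds do not depend on that level.

For $f\in\mathcal H^1$, the function $g(z)=f(\sum_jz_je_j)$ satisfies
$$\sum_{j\in J_\ell}|\partial_jg|\le2^{-\ell/2}\quad\text{almost everywhere, for each }\ell.\tag{5}$$
Put $r_\ell=(b-\ell)_+$ and $w_\ell=2+(\ell-b)_+$. Define
$$T_j=w_\ell\sum_{r\ge r_\ell}D_{j,r}\quad(j\in J_\ell),\qquad T=\sum_jT_j .$$
By Lemma 10 and (5), $g$ lies in the domain of $T$, and
$$\|Tg\|_2\le12\sum_\ell w_\ell\,2^{-r_\ell-\ell/2}\le C2^{-b/2}.\tag{6}$$

As an operator on $L^2(\gamma)$, $T_j$ vanishes on the range of $\Pi_{r_\ell}$. For $i\ge1$ it equals $iw_\ell$ on the range of $\Pi_{r_\ell+i}-\Pi_{r_\ell+i-1}$, which has dimension at most $4^{r_\ell+i+1}$. These ranges span $L^2(\gamma)$. Summing geometric series, we obtain
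$$\operatorname{tr}e^{-T_j}\le\begin{cases}9\cdot4^{\,b-\ell}&\text{if }\ell<b,\\ 1+5e^{-(\ell-b)}&\text{if }\ell\ge b.\end{cases}$$
The trace of $e^{-T}$ is the product of these traces. Therefore
$$\log\operatorname{tr}e^{-T}\le\sum_{\ell<b}2^\ell\log(9\cdot4^{\,b-\ell})+5\sum_{\ell\ge b}2^\ell e^{-(\ell-b)}\le C2^b .$$

Let $V$ be spanned by the eigenfunctions of $T$ with eigenvalue at most $2^b$. Then
$$\dim V\le e^{2^b}\operatorname{tr}e^{-T}\le\exp(C2^b),$$
and by (6),
$$\operatorname{dist}(g,V)\le2^{-b}\|Tg\|_2\le C2^{-3b/2}.$$

Finally, take $m=\lfloor\sqrt{n/3}\rfloor$, and choose the largest $b$ for which our bound on $\dim V$ is at most $m$. Then $2^b\asymp\log n$, and Lemma 3 gives $R_n\le Cn^{-1/2}(\log n)^{-3/2}$. ∎

The same rate holds in the uniform norm for the law of the diffusion $dX=a(X)\,dt+dW$, $X_0=0$, with Lipschitz drift $a$ and constants depending on $a$. Indeed, its solution map is a bi-Lipschitz bijection of $C[0,1]$.

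We can now return to the comparison raised in [11]. For Lipschitz functions, the worst-case errors are as follows, up to absolute constants.

| Measure | Voronoï formula | Best random method |
|---|---|---|
| Cube, $2\le n\le e^d$ | $\sqrt d$ | $n^{-1/2}\Big(1+\frac{\log n}{\log(ed/\log n)}\Big)^{-1/2}$ |
| Cube or isotropic log-concave, $n\ge e^d$ | $\sqrt d\;n^{-1/d}$ | $d^{-1/2}\,n^{-1/2-1/d}$ |
| Wiener, $n\ge2$ | $(\log n)^{-1/2}$ | $n^{-1/2}(\log n)^{-3/2}$ |

On the cube, plain Monte Carlo is within a constant factor of optimal as long as $n$ is bounded by a fixed power of $d$. For $n\ge e^d$, the best random method improves on the Voronoï formula by a factor of order $d\sqrt n$, and it can be built on a Voronoï tessellation. In each row, adaptive and nonlinear methods gain at most a constant factor over unbiased random formulas.

We have not treated exponents $\alpha>1$ or Gaussian measures on arbitrary Banach spaces. We do not prove that the ratio in Theorem 5(b) converges, and we make no claim about the arithmetic cost of constructing the formulas.
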